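\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mom}[1]{\left\|#1\right\|_{\textnormal{mom}}}

\title{Optimal selective inference for clustering\\ with unknown variance and unrestricted means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After clustering a dataset, we would like to know how far apart the true means of two estimated clusters are. The observed difference is biased by selection, and removing the bias requires the noise level, which is hard to learn without knowing the true clusters. In this work, we determine how much of this circularity is unavoidable for isotropic Gaussian noise. We construct a confidence region for the difference in means after any clustering algorithm is run on a randomized copy of the data. It has finite-sample conditional coverage for all means and all values of the unknown variance. We then prove that it is optimal, up to constants, at each configuration of $K$ true clusters in a bounded subset of $\R^q$, for fixed $K$ and $q$, random cluster labels, and randomization comparable to the noise. The region lies in a thin tube that starts at the naive estimate and overshoots the truth by a fraction of the selection bias, and every valid method must overshoot by the same order. This fraction is given by a finite-dimensional moment problem. Its order is $n^{-1/2}$ at any fixed configuration and $n^{-1/(2d)}$ in the worst case, where $d$ is the least integer with $\binom{q+d}{q}>K$. If $K$ grows, with $q$ fixed and means of bounded second moment, the fraction can be made to vanish if and only if $K=o((\log n)^q)$.
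\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering algorithm returns groups that look different whether or not they are, so any comparison of these groups must account for how they were found. We study this question in the model
\begin{equation}\label{eqn:model}
X_i\sim\mathcal N(\mu_i,\sigma^2\mathbf I_q)\ \text{ independently for } i\in[n].
\end{equation}
Write $X,\mu\in\R^{n\times q}$ for the matrices with rows $X_i,\mu_i$. For two estimated clusters $C_k,C_{k'}$, the target of inference is
\[
\theta=\mu^\top v,\qquad\text{where } v=\frac{\mathbf 1_{C_k}}{|C_k|}-\frac{\mathbf 1_{C_{k'}}}{|C_{k'}|}.
\]
When $\sigma$ is known, \citet{gao} and \citet{chenwitten} test $H_0:\theta=0$ conditionally on the output of hierarchical and k-means clustering, respectively.

\citet{yun} draw attention to the difficulty of replacing $\sigma$ with an estimate. The within-cluster variance can be much too small, which inflates the Type I error, and the overall variance can be much too large, which costs power. They obtain an exact truncated F test by passing to the stronger null $H_0'$ that all points in $C_k\cup C_{k'}$ have one common mean. This null is also the one tested by \citet{chengao}, who allow an arbitrary unknown covariance, and by \citet{wubien}, who randomize the hierarchical algorithm. Rejecting $H_0'$ does not tell us how large $\theta$ is, or even that it is nonzero. For $H_0$ itself, \citet{gao} and \citet{gonzalez} prove asymptotic validity with a conservative plug-in estimate. Methods that split the data by adding noise \citep{tian,rasines,leiner} apply to any clustering algorithm, but they too require $\sigma$, and \citet{hivert} show that this is a serious obstacle after clustering. \citet{dharamshi} use added noise without a known variance to obtain asymptotic tests for a difference in distribution between clusters.

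This leaves a basic question: if neither $\sigma$ nor the cluster structure is known, how well can we do inference on $\theta$? We require validity for every $\mu$ and $\sigma$, since the cluster structure is the thing in doubt. We then ask for the best accuracy available when the means do form clusters. Our answer has three parts.
\begin{itemize}
\item For any clustering of a randomized copy of $X$, we give a confidence region for $\theta$, and hence a test of $H_0$, with finite-sample conditional validity under~\eqref{eqn:model} (Theorem~\ref{thm:valid}).
\item Suppose the means are drawn from a distribution on at most $K$ points in a bounded set, with $K,q$ fixed, and the randomization is comparable to $\sigma$. For each such distribution we identify the shape and size of the best possible region, up to constants, and show that ours attains it (Theorem~\ref{thm:main}). The lower bound holds for every clustering algorithm, and even for methods that are tailored to that distribution and offer only marginal coverage.
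\item We compute the resulting rates for fixed $K$ (Theorem~\ref{thm:rates}), and locate a threshold at $K\asymp(\log n)^q$ for means of bounded second moment (Theorem~\ref{thm:growing}).
\end{itemize}

The closest work on the noise level concerns point estimation in Gaussian mixtures of known order. For $q=1$, \citet{lindsay} estimates $\sigma$ from the singularity of a moment matrix, and \citet{wuyang} show that the minimax rate for $\sigma^2$ is $n^{-1/(2K)}$. For $K\le q$, $\sigma^2$ is the smallest eigenvalue of the covariance matrix of the data \citep{hsu}; see \citet{bui} for mixtures with an unknown common covariance. We borrow the use of vanishing polynomials and moment matching from this literature. Our problem differs in that the target is selected, and coverage must hold conditionally and for any number of clusters. It is an instance of one-sided inference in the sense of \citet{donoho}, and we measure its difficulty by a local modulus of continuity, as in \citet{cailow}.

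Section~\ref{sec:background} reviews the known variance case. Section~\ref{sec:method} gives the method and the main results, Section~\ref{sec:rates} derives explicit rates, and Section~\ref{sec:discussion} discusses limitations and open questions. All proofs are in the Appendix.

\section{Background: the known variance case}\label{sec:background}

\subsection{Selective inference by randomization}

Fix $\tau>0$, and let $W\in\R^{n\times q}$ have i.i.d.\ standard normal entries, independent of $X$. We run the clustering algorithm on
\[U=X+\tau W.\]
The clusters $C_k,C_{k'}$ may be any disjoint nonempty sets determined by $U$. (If the algorithm uses a random seed, we condition on it.) The matrix $X-(\sigma^2/\tau)W$ has mean $\mu$ and is independent of $U$ \citep{rasines,leiner}. For known $\sigma$ and $\tau\asymp\sigma$, it therefore yields a conditional confidence ball for $\theta$ with radius of order $\sigma\|v\|_2$. This is our benchmark. It has order $\sigma/\sqrt n$ when both clusters contain a constant fraction of the data.

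\subsection{Challenges when $\sigma$ is unknown}\label{sec:challenges}

We refer to the error of the naive estimate,
\[b=X^\top v-\theta,\]
as the \emph{selection bias}. It need not shrink with $n$. For example, if $\mu=0$ and we split on the sign of the first coordinate of $U$, then $\|b\|_2\to\sigma^2\sqrt{8/(\pi(\sigma^2+\tau^2))}$ in probability.

Write $\N_t=\mathcal N(0,t\mathbf I_q)$, and suppose that $\sigma=1$ and the means are drawn from a distribution $G$. There are two competing explanations of the data.
\begin{itemize}
\item \emph{Less noise.} For $\lambda\in(0,1)$, means drawn from $G*\N_\lambda$ with noise variance $1-\lambda$ give exactly the same distribution of $X$. Under this explanation a fraction $\lambda$ of the bias is signal, and the target is close to $\theta+\lambda b$. No method that allows arbitrary means can exclude it.
\item \emph{More noise.} If $G$ is close to $H*\N_\eps$ for some $H$, then the noise variance might be $1+\eps$, and the target close to $\theta-\eps b$. Since selection tends to exaggerate differences, this is the explanation we must exclude in order to establish that two clusters differ.
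\end{itemize}

\section{Proposed method: the unknown variance case}\label{sec:method}

\subsection{Decomposition of $X$}

For each candidate value $s>0$ of $\sigma^2$, define
\[
V(s)=X-\frac s\tau W,\qquad r(s)=\sqrt{s+s^2/\tau^2},\qquad Y(s)=\frac{V(s)}{r(s)}.
\]
Both marginally and conditionally on $U$, the rows of $Y(s)$ are independent isotropic Gaussians. Their variances per coordinate are
\begin{equation}\label{eqn:variances}
1-\frac{s-\sigma^2}{r(s)^2}\quad\text{marginally},\qquad\qquad
\frac{s^{-1}+\tau^{-2}}{\sigma^{-2}+\tau^{-2}}\quad\text{given }U.
\end{equation}
The second formula holds because $V(s)=(1+s/\tau^2)X-(s/\tau^2)U$ and each entry of $X$ has conditional variance $(\sigma^{-2}+\tau^{-2})^{-1}$. We can therefore test $s$ by asking whether $Y(s)$ could contain a full unit of Gaussian noise. This question does not involve the means, and it can be calibrated conditionally on $U$.

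\subsection{The test statistic}

We use the Gaussian kernel distance \citep{gretton},
\[
D(P,Q)^2=\iint e^{-\|x-y\|_2^2/2}\,d(P-Q)(x)\,d(P-Q)(y).
\]
For $Y\in\R^{n\times q}$, let $\widehat P_Y$ be the empirical distribution of its rows, and set
\[T(Y)=\inf_H D(\widehat P_Y,\,H*\N_1),\]
where $H$ ranges over all distributions on $\R^q$. For very large $s$, the matrix $Y(s)$ consists mostly of the added noise and is uninformative. We therefore cap $s$ at the overall variance of $U$,
\[s_0=\frac{\sum_i\|U_i-\bar U\|_2^2}{(n-1)q}.\]
For $\alpha\in(0,1)$, the set of accepted variances is
\[
\cA=\left\{s>0:\ T\big(Y(\min\{s,s_0\})\big)\le\frac{1+\sqrt{\log(2/\alpha)}}{\sqrt n}\right\}.
\]
Following \citet{berger}, we take the union of the known-variance regions over this set:
\[
\cR=\bigcup_{s\in\cA}\left\{t\in\R^q:\ \|V(s)^\top v-t\|_2\le r(s)\,\|v\|_2\,\chi_{q,1-\alpha/2}\right\},
\]
where $\chi_{q,1-\alpha/2}$ is the $1-\alpha/2$ quantile of the $\chi_q$ distribution. The number of true clusters is not an input.

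\subsection{Main results}

\begin{theorem}\label{thm:valid}
Under~\eqref{eqn:model}, for all $n\ge2$, $q\geq 1$, $\mu\in\R^{n\times q}$ and $\sigma,\tau>0$, and any clustering of $U$,
\[
\PP\{\sigma^2\in\cA\mid U\}\ge1-\alpha/2\qquad\text{and}\qquad\PP\{\theta\in\cR\mid U\}\ge1-\alpha .
\]
In particular, rejecting $H_0$ when $0\notin\cR$ controls the selective Type I error at level $\alpha$.
\end{theorem}

We now turn to accuracy. Let $\B_M$ be the closed ball of radius $M\ge1$ about the origin, and let $\cG_{K,M}$ be the set of distributions supported on at most $K$ points of $\B_M$. The points need not be separated, and their weights may be arbitrarily small. Using multi-indices $a$, write $\mom{P-Q}=\max_{|a|\le2K}|\int x^a\,d(P-Q)|$. For $G\in\cG_{K,M}$, define
\begin{equation}\label{eqn:omega}
\rho_G(\eps)=\inf_H\mom{H*\N_\eps-G},\qquad
\omega_n(G)=\sup\{\eps\ge0:\rho_G(\eps)\le n^{-1/2}\},
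\end{equation}
where $H$ ranges over all distributions with $2K$ finite moments. In words, $\omega_n(G)$ is the largest amount of Gaussian noise that can be hidden in $G$ if its first $2K$ moments may be changed by $n^{-1/2}$.

Our regions will be compared with the tubes
\[
\cL(\eps,C)=\left\{\theta+\lambda b+e:\ -\eps\le\lambda\le1,\ \|e\|_2\le C\sigma\|v\|_2\right\}.
\]
Here $\lambda=1$ is the naive estimate, $\lambda=0$ is the truth, and the width is the known-variance benchmark.

By a \emph{valid procedure} we mean any measurable rule that uses $X$, and possibly independent randomization, to output two disjoint nonempty clusters and a set $\cR'$ with $\PP\{\theta\in\cR'\}\ge1-\alpha$ for all $\mu$ and $\sigma$. It may cluster $U$, or $X$ itself.

\begin{theorem}\label{thm:main}
Fix $q,K,M$ and $\alpha,\gamma\in(0,1)$. There are constants $c,C,n_0>0$, depending only on these values, such that the following holds for every $G\in\cG_{K,M}$ and $\sigma>0$. Draw $\mu_1/\sigma,\dots,\mu_n/\sigma$ i.i.d.\ from $G$, and then draw $X$ from~\eqref{eqn:model}.
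\begin{enumerate}
\item[(a)] If $n\ge n_0$ and $\tau/\sigma\in[1/M,M]$, then for any clustering of $U$,
\[\PP\big\{\cR\subseteq\cL(C\omega_n(G),C)\big\}\ge1-\gamma .\]
\item[(b)] For every valid procedure and every $\lambda\in[-c\,\omega_n(G),1)$,
\[\PP\big\{\textnormal{dist}(\theta+\lambda b,\,\cR')\le C\sigma\|v\|_2\big\}\ge1-\alpha-\gamma .\]
\end{enumerate}
\end{theorem}

Thus our region stays within a tube, and any valid region must come close to each point on the axis of the same tube, up to the value of the constant. The procedure in (b) may be designed with knowledge of $G$, while ours does not know even $K$. Drawing the means at random prevents a competitor from having the true labels built in.

Part (a) also gives a power guarantee. On its event, if $\langle\theta,b\rangle\ge0$, so that selection does not shrink the difference, then $H_0$ is rejected whenever
\begin{equation}\label{eqn:power}
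\|\theta\|_2>C\sigma\|v\|_2+C\omega_n(G)\|b\|_2 .
\end{equation}
The first term is present for known $\sigma$, and the second is the price of not knowing it.

\subsection{Computing the region}

For each $s$, the squared statistic is the infimum of a convex quadratic function of $H$. Theorem~\ref{thm:valid} remains true if $T$ is replaced by any lower bound. Each function $h$ in the unit ball of the kernel's Hilbert space supplies one, namely $\inf_x\E h(x+Z)-n^{-1}\sum_ih(Y_i)$ with $Z\sim\N_1$. Our accuracy results concern the exact statistic, and we do not study its numerical implementation.

\section{Explicit rates}\label{sec:rates}

\subsection{A fixed number of clusters}

The size of $\omega_n(G)$ is governed by the polynomials that vanish at the cluster centers. Let
\[d=d(K,q)=\min\left\{j\ge1:\binom{q+j}{q}>K\right\}.\]
By counting coefficients, some nonzero polynomial of degree at most $d$ vanishes on any given $K$ points. Note that $d\le K$.

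\begin{theorem}\label{thm:rates}
Fix $q,K,M$.
\begin{enumerate}
\item[(a)] Fix $G\in\cG_{K,M}$, and let $j$ be the least degree of a nonzero polynomial vanishing on its support. For $h\in(0,1]$, let $G_h$ be the law of $h\xi$, where $\xi\sim G$. Then, with constants that may depend on $G$ but not on $n$ or $h$,
\[
n^{-1/2}\ \lesssim\ \omega_n(G_h)\ \lesssim\ n^{-1/2}+\min\big\{h^2,\ n^{-1/2}h^{2-2j}\big\}.
\]
The upper bound is sharp up to a constant if no nonzero nonnegative polynomial of degree less than $2j$ vanishes on the support of $G$.
\item[(b)] With constants depending only on $q,K,M$,
\[\sup_{G\in\cG_{K,M}}\omega_n(G)\asymp n^{-1/(2d)} .\]
\end{enumerate}
\end{theorem}

Taking $h=1$ gives $\omega_n(G)\asymp n^{-1/2}$ for every fixed $G$. By Cauchy--Schwarz, $\|b\|_2=O_P(\sigma\sqrt n\|v\|_2)$. So at any fixed configuration, however much the clusters overlap, the detection threshold~\eqref{eqn:power} has the order of the known-variance benchmark. Part (b) shows that this holds uniformly over configurations only when $K\le q$.

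For an illustration, consider the three planar designs in the power study of \citet{yun}, with spacing $\delta\le1$ and $\sigma=1$. In their Settings 1 and 3 the centers are collinear, so $j=1$ and $\omega_n\asymp n^{-1/2}$ for all $\delta$. In Setting 2 they form a triangle, so $j=2$. A nonnegative polynomial of degree at most three is at most quadratic, so its zeros form an affine subspace, and the sharpness condition holds. Hence
\[\omega_n\asymp n^{-1/2}+\min\{\delta^2,\,n^{-1/2}\delta^{-2}\},\]
which peaks at order $n^{-1/4}$ when $\delta\asymp n^{-1/8}$.

\subsection{A growing number of clusters}

We next ask how many true clusters can be present before a constant fraction of the selection bias becomes impossible to resolve.

\begin{theorem}\label{thm:growing}
Fix $q,M,\alpha,\gamma$, and let $K=K_n$.
\begin{enumerate}
\item[(a)] If $K_n=o((\log n)^q)$, there are $\eps_n\to0$ and $C$ such that the following holds for all large $n$. Whenever $\mu$ has at most $K_n$ distinct rows, $n^{-1}\sum_i\|\mu_i\|_2^2\le M^2\sigma^2$ and $\tau/\sigma\in[1/M,M]$,
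\[\PP\big\{\cA\subseteq(0,(1+\eps_n)\sigma^2]\ \text{ and }\ \cR\subseteq\cL(\eps_n,C)\big\}\ge1-\gamma .\]
\item[(b)] Suppose $K_n\ge\kappa(\log n)^q$ along a subsequence, for some $\kappa>0$. Then there are $\eps\in(0,1/q)$ and distributions $G_n$ on at most $K_n$ points, with mean zero and covariance $\eps\mathbf I_q$, for which the following holds along that subsequence. If $\sigma=1$ and the $\mu_i$ are i.i.d.\ from $G_n$, the law of $X$ is within total variation distance $o(1)$ of its law under $\mu=0$, $\sigma^2=1+\eps$. Every valid procedure whose two clusters each contain at least a fixed fraction of the data satisfies
\[\textnormal{dist}(\theta-\eps b,\,\cR')\le o(1)\quad\text{with probability at least }1-\alpha-o(1).\]
\end{enumerate}
\end{theorem}

The means in (b) satisfy the second moment bound of (a) with probability tending to one, so the two parts concern the same class.

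\section{Discussion}\label{sec:discussion}

We have shown that, with randomization, an unknown variance does not force us to change the null hypothesis or to restrict the means. For a bounded configuration of finitely many clusters, its cost is described by the single quantity $\omega_n(G)$, and one procedure attains this cost at all such configurations.

Several questions remain. Our lower bounds apply to clusterings of $X$ itself, but our method needs randomization, and we do not know whether the same accuracy is possible without it. The constants are not optimized, and the performance at small sample sizes has not been examined. It would also be useful to have a closed form for $\omega_n$ when the sharpness condition of Theorem~\ref{thm:rates}(a) fails. Finally, we have assumed a common isotropic covariance, and extending the theory to cluster-specific variances is open.

\appendix

\section{Additional proofs and details}

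Throughout, $Z\sim\N_1$, $\|\cdot\|$ is the Euclidean norm, and $\Delta$ is the Laplacian. For a polynomial $g$ we have $\E g(x+\sqrt tZ)=(e^{t\Delta/2}g)(x)$, where the exponential series is finite and so is also defined for $t<0$. The constants $c,C>0$ may change from line to line, and depend only on the quantities fixed in the statement being proved.

\subsection{Proof of Theorem~\ref{thm:valid}}

Let $\Phi(y)$ be the function $\zeta\mapsto e^{\mathrm i\langle\zeta,y\rangle}$, a unit vector in $L^2(\N_1)$. Then $\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/2}$, so $D(P,Q)$ is the norm of $\int\Phi\,d(P-Q)$. Suppose the rows of $Y$ are independent with average law $\bar P$. Then $\E D(\widehat P_Y,\bar P)^2\le1/n$, and changing one row changes $D$ by at most $\sqrt2/n$. McDiarmid's inequality gives
\[\PP\left\{D(\widehat P_Y,\bar P)>\big(1+\sqrt{\log(2/\alpha)}\big)/\sqrt n\right\}\le\alpha/2 .\]

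Now condition on $U$, which fixes $s_0$ and $v$. By~\eqref{eqn:variances}, the rows of $Y(\min\{\sigma^2,s_0\})$ are independent isotropic Gaussians with variance at least one. Their average law has the form $H*\N_1$, so $\sigma^2\in\cA$ with probability at least $1-\alpha/2$. Moreover $V(\sigma^2)$ is independent of $U$, and so
\begin{equation}\label{eqn:oracle}
V(\sigma^2)^\top v\mid U\ \sim\ \mathcal N\big(\theta,\ r(\sigma^2)^2\|v\|^2\mathbf I_q\big).
\end{equation}
The ball indexed by $s=\sigma^2$ thus contains $\theta$ with probability $1-\alpha/2$. A union bound completes the proof. \qed

\subsection{Preliminary facts}

The kernel equals $\sum_a\psi_a(x)\psi_a(y)$ with $\psi_a(y)=e^{-\|y\|^2/2}y^a/\sqrt{a!}$, so $D(P,Q)^2=\sum_a(\int\psi_a\,d(P-Q))^2$. For a polynomial $g=\sum_ag_ay^a/\sqrt{a!}$, put $|g|=\sum_a|g_a|$. Then
\begin{equation}\label{eqn:dual}
\left|\int e^{-\|y\|^2/2}g(y)\,d(P-Q)(y)\right|\le|g|\,D(P,Q).
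\end{equation}
Completing the square gives, with $u=t/(1+t)$,
\begin{equation}\label{eqn:tilt}
e^{-\|y\|^2/2}\,\mathcal N(x,t\mathbf I_q)(dy)=(1+t)^{-q/2}e^{-\|x\|^2/(2+2t)}\,\mathcal N\Big(\frac x{1+t},u\mathbf I_q\Big)(dy).
\end{equation}

Let $m_\ell(P)$ be the vector of moments of $P$ of orders $1,\dots,\ell$. Let $\mathcal M_\ell$ be the convex set of these vectors as $P$ ranges over finitely supported distributions.

\begin{lemma}\label{lem:interior}
Suppose $P$ has $\ell$ finite moments, and $\int f\,dP>0$ for every nonzero nonnegative polynomial $f$ of degree at most $\ell$. Then $m_\ell(P)$ is an interior point of $\mathcal M_\ell$.
\end{lemma}
\begin{proof}
Otherwise, some nonconstant affine function is nonnegative on $\mathcal M_\ell$ and zero at $m_\ell(P)$. Evaluating it at point masses gives a nonzero nonnegative polynomial $f$ with $\int f\,dP=0$.
\end{proof}

In the next two lemmas, $\sigma=1$ and $\tau\in[1/M,M]$. For $\eps\in[0,4M^2]$ and $r=r(1+\eps)$, let $\Gamma_\eps P$ denote the law of $(\xi+\sqrt{r^2-\eps}\,Z)/r$, where $\xi\sim P$ is independent of $Z$. Note that $1+\eps\le r^2\le C$. As $H$ varies, $\Gamma_\eps(H*\N_\eps)$ ranges over all laws of the form $H'*\N_1$.

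\begin{lemma}\label{lem:reduce}
Suppose the $\mu_i$ are independent (possibly deterministic) with average law $G$, and $n^{-1}\sum_i\|\mu_i\|^2\le M^2$ almost surely. There are $C,n_0$ depending only on $q,M,\alpha,\gamma$ such that for $n\ge n_0$, with probability at least $1-\gamma$, the following all hold.
\begin{enumerate}
\item[(i)] $1+1/(2M^2)\le s_0\le4M^2$.
\item[(ii)] For every $s\in\cA$ with $s\ge1$, the value $\eps=\min\{s,s_0\}-1$ satisfies
\[\inf_HD\big(\Gamma_\eps G,\Gamma_\eps(H*\N_\eps)\big)\le C/\sqrt n .\]
\item[(iii)] If $\cA\subseteq(0,1+\eps']$ for some $\eps'\in[0,1]$, then $\cR\subseteq\cL(\eps',C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\mu$, the statistic $s_0$ has mean $1+\tau^2+\sum_i\|\mu_i-\bar\mu\|^2/((n-1)q)$ and variance at most $C/n$. This gives (i).

For (ii), the rows of $Y(s)$ are independent with average law $\Gamma_{s-1}G$. Let $\Xi(s)=n^{-1}\sum_i\{\Phi(Y_i(s))-\E\Phi(Y_i(s))\}$ for $s\in[1,4M^2]$. The derivative of $\Phi(Y_i(s))$ in $s$ has norm $\|Y_i'(s)\|\le C(\|X_i\|+\|W_i\|)$, so $\E\|\Xi'(s)\|_{L^2}^2\le C/n$. Therefore
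\[
\E\sup_{s\in[1,4M^2]}D(\widehat P_{Y(s)},\Gamma_{s-1}G)\le\E\|\Xi(1)\|_{L^2}+\int_1^{4M^2}\E\|\Xi'(s)\|_{L^2}\,ds\le C/\sqrt n .
\]
Markov's inequality, the triangle inequality and the definition of $\cA$ give (ii).

For (iii), let $e=V(1)^\top v-\theta$. By~\eqref{eqn:oracle}, $\|e\|\le C\|v\|$ with probability at least $1-\gamma/3$. Since $V(s)=(1-s)X+sV(1)$, the ball indexed by $s\le2$ has center $\theta+(1-s)b+se$ and radius at most $C\|v\|$.
\end{proof}

\subsection{Comparing moments, the kernel distance and the likelihood}

The next lemma is the key step. Near a distribution with $K$ atoms, it links the distance used by our method to the divergence that limits every method, with no logarithmic loss and no restriction on the number of atoms of $H$.

\begin{lemma}\label{lem:compare}
Fix $q,K,M$. Let $G\in\cG_{K,M}$ and $\eps\in[0,4M^2]$.
\begin{enumerate}
\item[(a)] The function $\rho_G$ is nondecreasing, and $\rho_G(\lambda\eps)\le C\lambda\rho_G(\eps)$ for $\lambda\in(0,1]$.
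\item[(b)] If $\rho_G(\eps)<\delta$, then some $H$ supported in $\B_{M+1}$ has $\mom{H*\N_\eps-G}\le C\delta$.
\item[(c)] For every distribution $H$, $\rho_G(\eps)\le C\,D(\Gamma_\eps G,\Gamma_\eps(H*\N_\eps))$.
\item[(d)] Let $\eps\le1/25$, let $H$ be supported in $\B_{M+1}$, and put $\delta=\mom{H*\N_\eps-G}$. Then the densities $f_0$ of $G*\N_1$ and $f_1$ of $H*\N_{1+\eps}$ satisfy
\[\int\frac{(f_1-f_0)^2}{f_0}\le C\delta^2,\qquad\int\|\nabla\log f_1-\nabla\log f_0\|^2f_0\le C\delta^2 .\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} Monotonicity holds because surplus noise can be absorbed into $H$. It is therefore enough to treat $\lambda\le c_0$ for a small constant $c_0$. Put $\beta=\lambda/c_0$, and write $\equiv$ for equality of moments up to order $2K$. The vector
\[m_{2K}(\N_1)+\beta^{-1}\{m_{2K}(\N_{1-\lambda})-m_{2K}(\N_1)\}\]
is within $Cc_0$ of $m_{2K}(\N_1)$, so it lies in $\mathcal M_{2K}$ by Lemma~\ref{lem:interior}. Rescaling by $\sqrt\eps$, we obtain a distribution $Q$, whose first $2K$ moments are bounded by $C$, with $\N_{(1-\lambda)\eps}\equiv(1-\beta)\N_\eps+\beta Q$. Given $H$, let $H'=(1-\beta)G+\beta\,H*Q$. Then
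\[(H'*\N_{\lambda\eps}-G)*\N_{(1-\lambda)\eps}\ \equiv\ \beta\,(H*\N_\eps-G)*Q .\]
Convolution with $Q$ is a bounded linear map on moments, and convolution with $\N_{(1-\lambda)\eps}$ has a bounded inverse. Hence $\mom{H'*\N_{\lambda\eps}-G}\le C\beta\mom{H*\N_\eps-G}$, which proves (a).

\smallskip
\emph{Tools for (b)--(d).} Write $\tilde G=H*\N_\eps$. List the atoms of $G$ as $x_1,\dots,x_K$, repeating some if necessary, and let $F(x)=\prod_k\|x-x_k\|^2$. Then $|F|\le C$, $\int F\,dG=0$, and
\begin{equation}\label{eqn:Fgrowth}
F(x)\ge c(1+\|x\|)^{2K}\quad\text{for }\|x\|\ge M+1 .
\end{equation}
For every $y$, the map $z\mapsto F(y+\sqrt\eps z)$ is a nonnegative polynomial of degree at most $2K$. Since all norms on polynomials of this degree are equivalent,
\begin{equation}\label{eqn:equiv}
\big(\E F(y+\sqrt\eps Z)^2\big)^{1/2}\le C\,\E\big[F(y+\sqrt\eps Z)\mathbf 1\{\|Z\|\le1\}\big].
\end{equation}
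For smooth $\phi$, let $[\phi]_R=\max_{|a|\le2K}\sup_{\B_R}|\partial^a\phi|$. There is a polynomial $g$ of degree less than $2K$ with
\begin{equation}\label{eqn:interp}
|g|\le C[\phi]_M,\qquad|\phi(x)-g(x)|\le CF(x)\,[\phi]_{\max\{M,\|x\|\}}\quad\text{for all }x .
\end{equation}
This is a simple form of the interpolation of \citet{kergin}. To prove it, write
\[\phi(x)=\phi(y)+\sum_{l=1}^q(x-y)_l\,\phi_l(x),\qquad\phi_l(x)=\int_0^1\partial_l\phi(y+t(x-y))\,dt .\]
On any ball containing $y$, the derivatives of $\phi_l$ of order $i$ are bounded by those of $\phi$ of order $i+1$. Apply this expansion $2K$ times, each time to the remainder functions, with $y=x_1,x_1,\dots,x_K,x_K$ in turn. The accumulated terms form $g$, and the final remainder obeys~\eqref{eqn:interp}.

\smallskip
\emph{Part (b).} Choose $H$ with $\|\tilde G-G\|_{\textnormal{mom}}\le\delta$, so that $\int F\,d\tilde G\le C\delta$. For each $y$, we have $\|y+\sqrt\eps Z\|\ge\|y\|$ with probability at least $1/2$. So~\eqref{eqn:Fgrowth} gives $\int_{\|y\|>M+1}(1+\|y\|)^{2K}dH(y)\le C\delta$. Moving this part of $H$ to the origin changes the moments of $\tilde G$ by at most $C\delta$.

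\smallskip
\emph{Part (c).} Let $\delta=D(\Gamma_\eps G,\Gamma_\eps\tilde G)$, $t=1-\eps/r^2$, $u=t/(1+t)$, and $w(x)=\exp\{-\|x\|^2/(2r^2(1+t))\}$. By~\eqref{eqn:tilt}, for any $P$ and any polynomial $g_1$,
\[
\int e^{-\|y\|^2/2}g_1\,d(\Gamma_\eps P)=\int wg\,dP,\qquad g(x)=(1+t)^{-q/2}\,(e^{u\Delta/2}g_1)\Big(\frac x{r(1+t)}\Big).
\]
On polynomials of degree at most $2K$, the map $g_1\mapsto g$ has a uniformly bounded inverse. So~\eqref{eqn:dual} gives $|\int wg\,d(\tilde G-G)|\le C\delta|g|$ for all such $g$, and in particular $\int wF\,d\tilde G\le C\delta$. Applying~\eqref{eqn:interp} to $\phi/w$, we conclude that
\begin{equation}\label{eqn:smooth}
\left|\int\phi\,d(\tilde G-G)\right|\le C\delta\,[\phi]_{M+2}\quad\text{for all smooth }\phi\text{ supported in }\B_{M+2}.
\end{equation}
Take a fixed $\phi$ between the indicators of $\B_M$ and $\B_{M+1}$. This gives $\tilde G(\B_{M+1}^c)\le C\delta$, and hence $H(\B_{M+1}^c)\le2C\delta$ as in (b). Moving this mass to the origin changes $D$ by at most $C\delta$, so we may assume that $H$ is supported in $\B_{M+1}$.

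Now $w(y+\sqrt\eps z)\ge c$ for $y\in\B_{M+1}$ and $\|z\|\le1$, so~\eqref{eqn:equiv} yields $\int F\,d\tilde G\le C\int wF\,d\tilde G\le C\delta$. Fix a smooth $\chi$ between the indicators of $\B_{M+1}$ and $\B_{M+2}$. For $|a|\le2K$, split $x^a=\chi x^a+(1-\chi)x^a$. The first term is controlled by~\eqref{eqn:smooth}, and the second is at most $CF$ in absolute value by~\eqref{eqn:Fgrowth}. Thus $\|\tilde G-G\|_{\textnormal{mom}}\le C\delta$.

\smallskip
\emph{Part (d).} Again $\int F\,d\tilde G\le C\delta$. By~\eqref{eqn:interp}, Cauchy--Schwarz in $Z$, and~\eqref{eqn:equiv},
\begin{equation}\label{eqn:general}
\left|\int\phi\,d(\tilde G-G)\right|\le C\delta\,\Big(\E\,[\phi]^2_{M+1+\sqrt\eps\|Z\|}\Big)^{1/2}.
\end{equation}
Let $\phi_z(x)=e^{\langle x,z\rangle-\|x\|^2/2}$. The ratios of $f_0$ and $f_1$ to the standard normal density are $L_0(z)=\int\phi_z\,dG$ and $L_1(z)=\int\phi_z\,d\tilde G$. If $\phi$ is $\phi_z$, or $\phi_z$ times a coordinate of $x$, then $[\phi]_R\le Ce^{(R+1)(\|z\|+1)}$. Also $2\sqrt\eps\|Z\|(\|z\|+1)\le\|Z\|^2/4+4\eps(\|z\|+1)^2$, and $2\eps<1/10$. So~\eqref{eqn:general} gives
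\[|L_1(z)-L_0(z)|+\|\nabla L_1(z)-\nabla L_0(z)\|\le C\delta\,e^{\|z\|^2/10}.\]
By Jensen's inequality, both $L_0$ and $L_1$ are at least $ce^{-(M+1)\|z\|}$. In addition, $L_0\le e^{M\|z\|}$ and $\|\nabla L_0\|\le ML_0$. Finally,
\[\nabla\log f_1-\nabla\log f_0=\frac{\nabla L_1-\nabla L_0}{L_1}+\frac{\nabla L_0}{L_0}\cdot\frac{L_0-L_1}{L_1}.\]
Both integrals in (d) are therefore at most $C\delta^2\,\E e^{\|Z\|^2/5+C\|Z\|}\le C\delta^2$.
\end{proof}

We record two elementary bounds. Taking $H=G$ gives $\rho_G(\eps)\le C\eps$ for $\eps\le1$. Considering the second moment of the first coordinate gives $\rho_G(\eps)\ge\eps-\int\|x\|^2dG$ for all $\eps$. Hence
\begin{equation}\label{eqn:crude}
c\,n^{-1/2}\le\omega_n(G)\le\int\|x\|^2dG+n^{-1/2}\le2M^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Our method is equivariant under rescaling $X$ and $\tau$ together, and rescaling preserves the class of valid procedures. So we may take $\sigma=1$. Write $\omega=\omega_n(G)$.

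\emph{Part (a).} Work on the event of Lemma~\ref{lem:reduce}. Let $s\in\cA$ with $s\ge1$, and put $\eps=\min\{s,s_0\}-1$. By Lemma~\ref{lem:reduce}(ii) and Lemma~\ref{lem:compare}(c), $\rho_G(\eps)\le Cn^{-1/2}$. By Lemma~\ref{lem:compare}(a), $\rho_G(\eps/C')\le n^{-1/2}$ for a large enough constant $C'$, so $\eps\le C'\omega$.

The upper bound in Theorem~\ref{thm:rates}(b), whose proof does not use the present theorem, shows that $C'\omega<1/(2M^2)$ for $n\ge n_0$. By Lemma~\ref{lem:reduce}(i) we then have $s<s_0$, and so $s\le1+C'\omega$. Lemma~\ref{lem:reduce}(iii) completes the proof.

\emph{Part (b).} Call the stated model ``model 0'', with noise variance $\sigma_0^2=1$. In model 1, the means are i.i.d.\ from a distribution $H$ chosen below, and the noise variance is $\sigma_1^2=1-\lambda$. Let $f_0,f_1$ be the densities of one observation in the two models.

If $\lambda\ge0$, take $H=G*\N_\lambda$, so that $f_1=f_0$. If $\lambda<0$, put $\eps=-\lambda\le c\omega$, where $c$ now denotes the constant in the theorem. For small $c$ we have $\eps\le\omega/2$, and also $\eps\le1/25$ by~\eqref{eqn:crude}. Lemma~\ref{lem:compare}(a) gives $\rho_G(\eps)\le Cc\,\rho_G(\omega/2)\le Cc\,n^{-1/2}$. Take $H$ from Lemma~\ref{lem:compare}(b), and apply Lemma~\ref{lem:compare}(d). In either case we obtain
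\begin{equation}\label{eqn:close}
\int\frac{(f_1-f_0)^2}{f_0}\le\frac{Cc^2}n,\qquad\int\|\nabla\log f_1-\nabla\log f_0\|^2f_0\le\frac{Cc^2}n,
\end{equation}
with $C$ independent of $c$. The $\chi^2$ divergence between the two laws of $X$ is then at most $e^{Cc^2}-1$. Fix $c$ so that their total variation distance is at most $\gamma/4$.

In model $m\in\{0,1\}$, condition on $X$ and on the procedure's randomization, which fixes $v$ and $\cR'$. The $\mu_i$ are conditionally independent, with means $X_i+\sigma_m^2\nabla\log f_m(X_i)$ by Tweedie's formula \citep{efron}. Their conditional variances are at most $C$. This is immediate for priors supported in $\B_{M+1}$. For $H=G*\N_\lambda$, it holds because the posterior is a mixture of the laws $\mathcal N((1-\lambda)x_k+\lambda X_i,\lambda(1-\lambda)\mathbf I_q)$. Define
\[\theta_m=X^\top v+\sigma_m^2\sum_iv_i\nabla\log f_m(X_i).\]
By Chebyshev's inequality, in model $m$ we have $\|\theta-\theta_m\|\le C\|v\|$ with probability at least $1-\gamma/4$.

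Averaging the coverage guarantee over the prior $H$ shows that the event
\[E=\{\textnormal{dist}(\theta_1,\cR')\le C\|v\|\}\]
has probability at least $1-\alpha-\gamma/4$ in model 1. This event depends only on $X$ and the randomization. So it has probability at least $1-\alpha-\gamma/2$ in model 0.

In model 0, using $\theta+\lambda b=\lambda X^\top v+(1-\lambda)\theta$, we have
\[
\theta_1-(\theta+\lambda b)=(1-\lambda)\Big\{\theta_0-\theta+\sum_iv_i\big(\nabla\log f_1-\nabla\log f_0\big)(X_i)\Big\}.
\]
By Cauchy--Schwarz, \eqref{eqn:close} and Markov's inequality, the sum has norm at most $C\|v\|$ with probability at least $1-\gamma/4$. The same is true of $\theta_0-\theta$. Intersecting these two events with $E$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Part (a), bounds.} The lower bound is~\eqref{eqn:crude}. Let $p$ be a polynomial of degree $j$ vanishing on the support of $G$. By minimality of $j$, its nonzero partial derivatives do not vanish there, so $\int\|\nabla p\|^2dG>0$.

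Suppose $\mom{H*\N_\eps-G_h}\le\delta$, and put $\eta=\eps/h^2$. Rescaling by $1/h$ gives a distribution $H'$ such that the moments of $H'*\N_\eta$ and $G$ up to order $2j$ differ by at most $\delta h^{-2j}$. For $\eta\le1$ and $g=e^{-\eta\Delta/2}p^2$,
\[
0\le\int p^2dH'=\int g\,d(H'*\N_\eta)\le\int g\,dG+C\delta h^{-2j}\le-\eta\int\|\nabla p\|^2dG+C\eta^2+C\delta h^{-2j}.
\]
So there are $c_1,\eta_1>0$ with $\rho_{G_h}(\eps)\ge c_1\eps h^{2j-2}$ for all $\eps\le\eta_1h^2$. If $n^{-1/2}<c_1\eta_1h^{2j}$, monotonicity gives $\omega_n(G_h)\le n^{-1/2}h^{2-2j}/c_1\le\eta_1h^2$. Otherwise the minimum in the theorem has order $h^2$, and~\eqref{eqn:crude} gives $\omega_n(G_h)\le M^2h^2+n^{-1/2}$.

\emph{Part (a), sharpness.} Under the stated condition, $m_{2j-1}(G)$ is interior to $\mathcal M_{2j-1}$ by Lemma~\ref{lem:interior}. So for some $\eta\in(0,1)$, the numbers $\int e^{-\eta\Delta/2}x^a\,dG$ with $|a|\le2j-1$ are the moments of a finitely supported distribution $H$. Then $H*\N_\eta$ and $G$ have the same moments up to order $2j-1$. Rescaling by $h$ gives $\rho_{G_h}(\eta h^2)\le Ch^{2j}$. By Lemma~\ref{lem:compare}(a), $\rho_{G_h}(\eps)\le C\eps h^{2j-2}$ for $\eps\le\eta h^2$. Hence $\omega_n(G_h)\ge c\min\{h^2,n^{-1/2}h^{2-2j}\}$.

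\emph{Part (b), upper bound.} Take $p$ of degree at most $d$, vanishing on the support of $G$, with $|p|=1$. For $y\in\B_{M+1}$ and $\eps\le4M^2$, equivalence of norms gives
\[\E\,p(y+\sqrt\eps Z)^2\ge c\sum_{|a|\le d}\eps^{|a|}(\partial^ap(y))^2\ge c\,\eps^d .\]
If $\rho_G(\eps)<\delta$, integrating this against the $H$ of Lemma~\ref{lem:compare}(b) gives $c\eps^d\le C\delta$. So $\omega_n(G)\le Cn^{-1/(2d)}$.

\emph{Part (b), lower bound.} We use the point configurations that underlie the cubature formulas of \citet{berens}. Let $N=d+q-1$, and let $\mathbf e:\R^q\to\R^q$ have the elementary symmetric polynomials as its coordinates. Consider the points
\[\mathbf e(i_1,\dots,i_q),\qquad1\le i_1<\dots<i_q\le N .\]
There are $\binom{d+q-1}{q}$ of them, which is at most $K$ by the definition of $d$.

Suppose that $f\ge0$ has degree at most $2d-1$ and vanishes at these points. Then
\[\tilde f(t)=f(\mathbf e(t))\prod_{l<l'}(t_l-t_{l'})^2\]
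is nonnegative and vanishes on $[N]^q$. Since $\mathbf e$ is affine in each variable, $\tilde f$ has degree at most $(2d-1)+2(q-1)=2N-1$ in each variable. A nonnegative univariate polynomial of degree less than $2N$ with $N$ zeros is identically zero. Applying this one variable at a time gives $\tilde f=0$. The elementary symmetric polynomials are algebraically independent, so $f=0$.

Let $G$ be uniform on these points, rescaled to lie in $\B_M$. Taking $f=p^2$ shows that no nonzero polynomial of degree less than $d$ vanishes on them. So $j=d$, and the sharpness condition holds. Part (a) with $h=n^{-1/(4d)}$ gives $\omega_n(G_h)\ge cn^{-1/(2d)}$. \qed

\subsection{Proof of Theorem~\ref{thm:growing}}

Here we need to track the dependence on $K$.

\begin{lemma}\label{lem:explicit}
If $G$ has at most $K$ atoms, $H$ is any distribution, and $t\in[0,1)$, then $D(G*\N_t,H*\N_1)\ge(c(1-t))^d$, where $d=d(K,q)$ and $c>0$ depends only on $q$.
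\end{lemma}
\begin{proof}
Let $J=\binom{q+d}q$, so that $K<J\le2^{q+d}$. For a polynomial $p$ of degree at most $j$, and for $|u|\le1$ and $\eta\in(0,1]$,
\begin{gather*}
|p^2|\le2^j|p|^2,\qquad|e^{u\Delta/2}p|\le2^j|p|,\\
|p(\cdot+y)|\le2^{j/2}e^{\|y\|^2/2}|p|,\qquad|p(\cdot/\sqrt\eta)|\le\eta^{-j/2}|p| .
\end{gather*}
It is enough to check these on the basis $\pi_a=x^a/\sqrt{a!}$. The first follows from $\pi_a\pi_{a'}=\binom{a+a'}a^{1/2}\pi_{a+a'}$. For the second, in one variable the coefficient of $\pi_{k-2l}$ in $e^{u\Delta/2}\pi_k$ has absolute value at most $\binom k{2l}^{1/2}$. The third follows from $\pi_a(x+y)=\sum_{a'\le a}\binom a{a'}^{1/2}\pi_{a'}(y)\pi_{a-a'}(x)$ and Cauchy--Schwarz. The fourth is immediate.

The Hermite polynomials $e^{-\Delta/2}\pi_a$ are orthonormal in $L^2(\N_1)$. So if $\deg p\le d$, then $\E p(Z)^2\ge|e^{\Delta/2}p|^2/J\ge4^{-d}|p|^2/J$. Applying this to $p(y+\sqrt\eta\,\cdot)$ and using the last two bounds above,
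\begin{equation}\label{eqn:smallball}
\E\,p(y+\sqrt\eta Z)^2\ge(\eta/8)^de^{-\|y\|^2}|p|^2/J .
\end{equation}

Since $D$ is translation invariant, assume the heaviest atom of $G$ is at the origin. By~\eqref{eqn:tilt}, multiplying $G*\N_t$ and $H*\N_1$ by $e^{-\|y\|^2/2}$ gives finite measures $G^\circ*\N_u$ and $H^\circ*\N_{1/2}$, with $u=t/(1+t)$. Here $G^\circ$ has at most $K$ atoms and mass at least $2^{-q/2}/K$, and $\int e^{\|y\|^2}dH^\circ\le1$.

Let $D$ denote the distance in the lemma, and let $m$ be the mass of $H^\circ$. Then $m\ge2^{-q/2}/K-D$ by~\eqref{eqn:dual}, and $\int e^{-\|y\|^2}dH^\circ\ge m^2$ by Cauchy--Schwarz. Choose $p$ of degree at most $d$, vanishing on the atoms of $G^\circ$, with $|p|=1$. Put $g=e^{-u\Delta/2}p^2$ and $\eta=1/2-u\ge(1-t)/4$. Then $|g|\le8^d$ and $\int g\,d(G^\circ*\N_u)=0$. By~\eqref{eqn:dual} and~\eqref{eqn:smallball},
\[8^dD\ge\int\E\,p(y+\sqrt\eta Z)^2\,dH^\circ(y)\ge(\eta/8)^dm^2/J .\]
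Thus either $D\ge2^{-q/2}/(2K)$ or $D\ge(\eta/64)^d\,2^{-q}/(4K^2J)$. Each implies the claim, because $K<J\le2^{q+d}$ and $d\ge1$.
\end{proof}

\emph{Part (a).} Take $\sigma=1$, and let $G$ be the empirical distribution of the means. Work on the event of Lemma~\ref{lem:reduce}. Combining its part (ii) with Lemma~\ref{lem:explicit}, applied to $G$ rescaled by $1/r$ and to $t=1-\eps/r^2$, shows that every $s\in\cA$ satisfies
\[\min\{s,s_0\}-1\le\eps_n:=Cn^{-1/(2d)},\]
where $C$ does not depend on $K_n$. Since $d^q/q!\le\binom{q+d-1}q\le K_n$, we have $d=o(\log n)$, so $\eps_n\to0$. Parts (i) and (iii) of Lemma~\ref{lem:reduce} finish the proof.

\emph{Part (b).} We apply the moment matching construction of \citet{wuyang} in each coordinate. Let $k=\lfloor K_n^{1/q}\rfloor$, which is at least $\kappa'\log n$ for some $\kappa'>0$ and all large $n$ in the subsequence. Let $\xi$ follow the $k$-point Gauss--Hermite rule. Its moments up to order $2k-1$ are those of $\mathcal N(0,1)$, and its odd moments vanish. Its even moments are at most the Gaussian ones, because the quadrature error is a positive multiple of a derivative of order $2k$. Let $G_n$ be the law of $q$ independent copies of $\sqrt\eps\,\xi$, where $\eps<1/(2q)$.

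In one coordinate, let $L_0$ and $L_1$ be the densities of an observation relative to $\mathcal N(0,1)$, under this model and under $\mu=0$, $\sigma^2=1+\eps$, respectively. Then $L_1\ge(1+\eps)^{-1/2}\ge1/2$. Expanding in Hermite polynomials, the $\chi^2$ divergence is at most
\[
2\int(L_0-L_1)^2\,d\mathcal N(0,1)\le2\sum_{l\ge k}\eps^{2l}\frac{((2l-1)!!)^2}{(2l)!}\le4\eps^{2k}.
\]
Choose $\eps$ with $2\kappa'\log(1/\eps)>1$. Then this bound is $o(1/n)$, so the total variation distance over all $nq$ entries tends to zero. Since $\theta=0$ when $\mu=0$, every valid procedure has $\PP\{0\in\cR'\}\ge1-\alpha-o(1)$ under $G_n$.

It remains to show that $\theta-\eps b\to0$ in probability. Let $\hat\mu_n(z)=\E[\mu_1\mid X_1=z]$. Since $G_n$ converges weakly to $\N_\eps$, we have $\hat\mu_n(z)\to\eps z/(1+\eps)$ for each $z$. The law of $X_1$ converges in total variation, so $\hat\mu_n(X_1)-\eps X_1/(1+\eps)\to0$ in probability. This difference is bounded in $L^2$, so it also tends to zero in $L^1$. Because $\max_i|v_i|\le C/n$, it follows that
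\[\sum_iv_i\hat\mu_n(X_i)=\frac\eps{1+\eps}X^\top v+o_P(1).\]
By conditional independence of the $\mu_i$, we also have $\E\|\theta-\sum_iv_i\hat\mu_n(X_i)\|^2\le C/n$. Hence $\theta-\eps b=(1+\eps)\theta-\eps X^\top v=o_P(1)$. \qed

\end{document}
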